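# Continuous Extremal Point Selections for Piecewise Convex Multifunctions

Claude

*Autonomous unpublished manuscript*

Finzel and Li proved that a piecewise polyhedral multifunction with polyhedral domain has a continuous extremal point selection through every extremal point of every value. We allow the graph of $F:\mathbb R^n\to 2^{\mathbb R^m}$ to be an arbitrary closed convex set over each of finitely many polyhedral pieces of a connected domain. The values are assumed to contain no line.

If $F$ is semialgebraic, or definable in an o-minimal structure, the theorem of Finzel and Li holds in full, in all dimensions. Without definability we obtain continuous extremal point selections through every vertex, and through a dense set of extremal points, in two cases: when $n\le2$ or $m=1$, and when the pieces are given by finitely many convex $C^n$ inequalities satisfying Slater's condition.

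The bounds on dimension and smoothness are sharp. For $n\ge3$, $m\ge2$ and $0<\alpha<1$, there is a system of convex $C^{n-1,\alpha}$ inequalities with Slater's condition and no continuous extremal point selection. In the same dimensions there is a compact convex graph with no such selection on any nonempty open set.

## 1. Introduction

An *extremal point selection* of a multifunction $F$ is a mapping $s$ with $s(x)\in\operatorname{ext}F(x)$. The sets $\operatorname{ext}F(x)$ are not convex, so Michael's theorem does not apply, and even a Lipschitz continuous, segment-valued $F$ may have no continuous extremal point selection [9, Example 3.1]. The central result of Finzel and Li [9, Theorem 3.3] is that a piecewise polyhedral $F$ with polyhedral domain has one through any prescribed point $\bar y\in\operatorname{ext}F(\bar x)$. They maximize a linear functional chosen outside finitely many hyperplanes. When the graph is curved, the values can have uncountably many edge directions, and such a choice is no longer available. We study what happens in this case.

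Let $O\subset\mathbb R^n$ be open and convex, let $P_1,\dots,P_k$ be polyhedral sets, and put $D_i:=O\cap P_i$. A multifunction $F:\mathbb R^n\to2^{\mathbb R^m}$ is called *piecewise convex* if its domain $D:=\{x:F(x)\ne\emptyset\}$ is a connected set of the form $D_1\cup\dots\cup D_k$, and the graph of $F$ over each $D_i$ is convex and closed in $D_i\times\mathbb R^m$. The multifunctions of [9, Theorem 3.3] are piecewise convex, with $O=\mathbb R^n$. So is any multifunction with closed convex graph, restricted to the interior of its domain.

A *vertex* of a convex set is a point at which the normal cone has nonempty interior. Every extremal point of a polyhedral set is a vertex. *Definable* means definable in a fixed o-minimal structure on the real field [7]. The reader may read "semialgebraic" throughout.

Let $F$ be piecewise convex with values containing no line. We consider three conditions.

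- **(a)** $n\le2$ or $m=1$.
- **(b)** The graph of $F$ is definable.
- **(c)** For each $i$ there are an open convex set $W\subset\mathbb R^{n+m}$ and convex functions $g_1,\dots,g_l\in C^n(W)$ such that, for all $x\in D_i$,
$$F(x)=\{y:(x,y)\in W,\ g_j(x,y)\le0\text{ for }1\le j\le l\},$$
and some $y\in F(x)$ satisfies all the inequalities strictly (Slater's condition).

Theorem 3.4 states that under any one of these conditions, almost every linear functional that decreases along the recession directions of the values has a unique maximizer on $F(x)$ *for all $x$ simultaneously*. This yields continuous extremal point selections through all vertices. Under (b), every extremal point, exposed or not, lies on a continuous definable extremal point selection. Polyhedral sets are semialgebraic, so this contains [9, Theorem 3.3].

Theorems 4.2 and 4.3 show that (a) cannot be extended to any other pair $(n,m)$. They also show that, for $n\ge3$ and $m\ge2$, the class $C^n$ in (c) cannot be replaced by $C^{n-1,\alpha}$ with $\alpha<1$. These examples exclude all continuous extremal point selections, not only those given by linear functionals.

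For a polyhedral graph, existence goes back to the lifting theorem of Walkup and Wets [18], and the selections given by linear functionals correspond to the vertices of the fiber polytope [4]. Akemann, Shell and Weaver [1] obtained continuous sections through extremal points of the fibers for locally nonconical convex sets. That class includes polytopes and strictly convex sets, but not circular cones. For general convex bodies, the case $n=1$ is essentially the theorem of Larman and Rogers on increasing paths [11]. Dalla [6] studied continuous sections with values in the $n$-skeleton of the body, which is a weaker requirement than being extremal in the fiber. Generic uniqueness is known for a fixed semialgebraic convex set [5] and for semidefinite programs [2].

The connection between boundary segments and critical points of differences of convex functions appears in the work of Pavlica and Zajíček [15], who also treat directions parallel to a fixed subspace. See [16] for the corresponding Morse–Sard theorem in the plane. We use this idea, and we claim no priority for the measure estimate in case (a), which is a close relative of results in [11, 15, 16]. To our knowledge, the selection theorem through every extremal point in case (b), the sharp order of smoothness in case (c), and the non-existence theorems are new.

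Section 2 collects basic properties of piecewise convex multifunctions. The selection theorem is proved in Section 3 and its sharpness in Section 4. Section 5 gives applications to near-best approximation and to semidefinite systems.

We write $\|\cdot\|$ for the Euclidean norm and $e(\theta):=(\cos\theta,\sin\theta)$. A *null set* is a set of Lebesgue measure zero.

## 2. Piecewise Convex Multifunctions

Let $F$ be piecewise convex. Each $D_i=D\cap P_i$ is closed in $D$, so the graph of $F$ is closed in $D\times\mathbb R^m$. The first part of the next lemma is a familiar argument (cf. [10]).

**Lemma 2.1.** *If $x_\nu\to x$ in $D$ and $y\in F(x)$, then there are $w_\nu\in F(x_\nu)$ with $w_\nu\to y$. The recession cone $R$ of $F(x)$ does not depend on $x\in D$.*

**Proof.** Splitting the sequence, we may assume that $x$ and all $x_\nu\neq x$ lie in one $D_i$. For small $\epsilon>0$, the set $T:=\{z\in P_i:\|z-x\|_\infty\le\epsilon\}$ is a polytope in $D_i$, and near $x$ the set $P_i$ coincides with a cone with apex $x$. Hence, for large $\nu$, we have $x_\nu=(1-t_\nu)x+t_\nu z_\nu$ with $z_\nu\in T$ and $t_\nu\to0$. Choose a point of $F$ over each vertex of $T$. Convex combinations of these points give a bounded sequence $v_\nu\in F(z_\nu)$. Put $w_\nu:=(1-t_\nu)y+t_\nu v_\nu$.

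Now let $x,\tilde x\in D_i$, $y\in F(x)$ and $\tilde y\in F(\tilde x)$, and let $r$ be a recession direction of $F(x)$. For $0<t<1$, the point $(1-t)(\tilde x,\tilde y)+t(x,y+r/t)$ lies in the graph. Letting $t\to0$ gives $\tilde y+r\in F(\tilde x)$. So the recession cone is constant on each $D_i$, and hence on the connected set $D$. □

Assume now that the values contain no line. By Lemma 2.1, this holds as soon as one value has an extremal point. Then
$$U:=\{u\in\mathbb R^m:\langle u,r\rangle<0\text{ for all }r\in R\setminus\{0\}\}$$
is open and nonempty, and $U=\mathbb R^m$ if the values are bounded. For $u\in U$ and $x\in D$, the superlevel sets of $\langle u,\cdot\rangle$ in $F(x)$ are compact. Therefore
$$S(u,x):=\operatorname*{arg\,max}_{y\in F(x)}\langle u,y\rangle$$
is nonempty and convex. Any $u$ that has a unique maximizer on some $F(x)$ belongs to $U$.

**Lemma 2.2.** *If $(u_\nu,x_\nu)\to(u,x)$ in $U\times D$ and $y_\nu\in S(u_\nu,x_\nu)$, then $(y_\nu)$ is bounded and its cluster points lie in $S(u,x)$.*

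**Proof.** Let $y\in F(x)$, and take $w_\nu\in F(x_\nu)$ with $w_\nu\to y$. Then $\langle u_\nu,y_\nu-w_\nu\rangle\ge0$. Suppose $(y_\nu)$ is unbounded. Along a subsequence, $\|y_\nu\|\to\infty$ and $(y_\nu-w_\nu)/\|y_\nu-w_\nu\|$ tends to a unit vector $r$. Since the values are convex and the graph is closed, $y+tr\in F(x)$ for all $t\ge0$. Thus $r\in R$ and $\langle u,r\rangle\ge0$, contrary to $u\in U$.

Any cluster point $y^*$ lies in $F(x)$ and satisfies $\langle u,y^*\rangle\ge\langle u,y\rangle$. As $y$ was arbitrary, $y^*\in S(u,x)$. □

Define the *exceptional set*
$$N:=\{u\in U: S(u,x)\text{ is not a singleton for some }x\in D\}.$$
For $u\in U\setminus N$ write $S(u,x)=\{s_u(x)\}$. This point is exposed, hence extremal, in $F(x)$. By Lemma 2.2,
$$(u,x)\mapsto s_u(x)\quad\text{is continuous on }(U\setminus N)\times D.\tag{2.1}$$

The examples will require one more observation.

**Lemma 2.3.** *Let $F_1,F_2$ have the same domain, compact graphs and convex values. Let $s$ be a continuous extremal point selection of $F_1+F_2$ on a subset $A$ of the domain. Then $s=s_1+s_2$, where $s_i$ is a continuous extremal point selection of $F_i$ on $A$.*

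**Proof.** Suppose $s(x)=y_1+y_2=z_1+z_2$ with $y_i,z_i\in F_i(x)$. Then $s(x)$ is the midpoint of $y_1+z_2$ and $z_1+y_2$, so $y_i=z_i$. The decomposition is therefore unique. Its terms are extremal, since otherwise $s(x)$ would not be. Uniqueness and compactness of the graphs give continuity. □

## 3. Extremal Point Selections

### 3.1. Remarks on the Hypotheses

We first show why a curved boundary of the domain must be left out, even when (a) and (b) both hold.

**Example 3.1.** Let the graph of $F$ be the convex hull of the points $(e(\theta),\pm e(\theta/2))$, $0\le\theta\le2\pi$. It is compact and semialgebraic, and the domain is the closed unit disc. We have $\operatorname{ext}F(e(\theta))=\{\pm e(\theta/2)\}$. Hence there is no continuous extremal point selection on the unit circle.

Next, under (a) alone one cannot prescribe an arbitrary extremal point, even an exposed one.

**Example 3.2.** For $-1\le x\le1$ put
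$$F_1(x):=\{y\in\mathbb R^2:|y_1|\le\tfrac12,\ x^2(1+y_1^2)\le y_2\le2\}.$$
Let $K$ be the convex hull of $0$ and the points $(\pm1/k,1/k^2)$, $k\ge1$. Then $F:=F_1+K$ has a compact convex graph. The exposed point $(0,1)$ of $F(1)$ lies on no continuous extremal point selection.

**Proof.** The Hessian of $x^2(1+y_1^2)$ has nonnegative diagonal and determinant $4x^2(1-3y_1^2)\ge0$, so the graph is convex. The vector $(0,-1)$ exposes $(0,1)$ in $F(1)$.

Suppose $s=s_1+s_2$ is such a selection, decomposed as in Lemma 2.3. Then $s_2(1)=0$. Since $\operatorname{ext}K$ is countable, $s_2\equiv0$. A nonzero normal of $F(x)$ at $s(x)$ is normal to $K$ at $0$, so it is a positive multiple of $(0,-1)$. It is also normal to $F_1(x)$ at $s_1(x)$, which forces $s_1(x)=(0,x^2)$ for $x\ne0$. By continuity $s_1(0)=0$, and this point is not extremal in $F_1(0)$. □

**Remark 3.3.** Definability cannot replace convexity of the pieces of the graph, because [9, Example 3.1] is semialgebraic.

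### 3.2. The Selection Theorem

**Theorem 3.4.** *Let $F:\mathbb R^n\to2^{\mathbb R^m}$ be a piecewise convex multifunction with domain $D$ whose values contain no line. Assume (a), (b) or (c).*

1. *$N$ is a null set. Thus $s_u$ is a continuous extremal point selection on $D$ for almost every $u\in U$.*
2. *For every $\bar x\in D$ and every vertex $\bar y$ of $F(\bar x)$, there is $u\in U\setminus N$ with $s_u(\bar x)=\bar y$. If $V$ is dense in $U\setminus N$, then $\{s_u(x):u\in V\}$ is dense in $\operatorname{ext}F(x)$ for every $x\in D$.*
3. *If (b) holds, then for every $\bar x\in D$ and every $\bar y\in\operatorname{ext}F(\bar x)$ there is a continuous definable extremal point selection $s$ on $D$ with $s(\bar x)=\bar y$.*

We need the following known results on critical values.

**Lemma 3.5.**

1. ([13], [3]) *The critical values of a real $C^d$ function on an open subset of $\mathbb R^d$ form a null set. The same holds for a real function on $\mathbb R^2$ with Lipschitz continuous gradient.*
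2. ([8, Theorem 3.4.3]) *Let $\Psi$ be a $C^k$ mapping, $k\ge1$, from an open subset of $\mathbb R^d$ to $\mathbb R^m$, and let $0\le\nu<d$. The image of $\{\operatorname{rank}d\Psi\le\nu\}$ has Hausdorff measure zero in dimension $\nu+(d-\nu)/k$.*
3. *A definable $C^1$ function $\mathbb R^d\to\mathbb R$ has finitely many critical values.*

The last statement holds because the critical set is a finite union of connected $C^1$ cells [7, Chapter 7], and the function is constant on each of them.

Let $N_j$ be the set of $u\in U$ such that, for some $x\in D$, the $j$-th coordinate is not constant on $S(u,x)$. Then $N=N_1\cup\dots\cup N_m$. By Lemma 2.2, the graph of $S$ is closed in $U\times D\times\mathbb R^m$, so each $N_j$ is $\sigma$-compact and hence measurable. The hypotheses are invariant under permutations of the coordinates of $y$, so it suffices to show that $N_m$ is null. We write $y=(y',y_m)$ and $u=(u',\tau)$ with $y',u'\in\mathbb R^{m-1}$.

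**Proposition 3.6.** *If (a) or (b) holds, then $N_m$ is a null set.*

**Proof.** If $m=1$, then $N\subset\{0\}$. Let $m\ge2$ and fix $u'$. By Fubini's theorem, it suffices to show that $\{\tau:(u',\tau)\in N_m\}$ is null.

The domain is the union of finitely many sets $E=O\cap\operatorname{ri}G=D\cap\operatorname{ri}G$, where $G$ is a face of some $P_i$. Fix such an $E$ and identify it affinely with an open convex subset of $\mathbb R^d$, $d\le n$. For rational $c$ define
$$f_c(x):=\inf\{-\langle u',y'\rangle:(y',c)\in F(x)\}\quad\text{for }x\in E,$$
and $f_c(x):=+\infty$ for $x\notin E$. This is a convex function. Whenever $f_c$ is proper, let
$$\Phi_c(z):=\inf_x\left(f_c(x)+\tfrac12\|x-z\|^2\right).$$
Replacing $f_c$ by its closure does not change $\Phi_c$. By Moreau's theorem [12], $\Phi_c$ has a Lipschitz continuous gradient, and $\nabla\Phi_c(z)=z-x$ if the infimum is attained at $x$. Note that $\Phi_c$ does not depend on $\tau$.

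Suppose that $u=(u',\tau)\in U$, $x_0\in E$, and $y_m$ is not constant on $S(u,x_0)$. By convexity, $y_m$ takes two distinct rational values $a,b$ on this set. The function $h(x):=\max_{y\in F(x)}\langle u,y\rangle$ is finite and concave on $E$, so it has a supergradient $p$ at $x_0$. For $c\in\{a,b\}$ it follows that
$$f_c(x)\ge\tau c-h(x_0)-\langle p,x-x_0\rangle\quad\text{for all }x,$$
with equality at $x_0$. Thus $f_c$ is proper, and for $z:=x_0-p$ the infimum defining $\Phi_c(z)$ is attained at $x_0$. Hence
$$\Phi_c(z)=\tau c-h(x_0)+\tfrac12\|p\|^2,\qquad\nabla\Phi_c(z)=-p.$$
Consequently $\tau(a-b)$ is a critical value of $\Phi_a-\Phi_b$.

These critical values form a null set. For $d=0$ this is trivial, for $d\in\{1,2\}$ it is Lemma 3.5(1), and under (b) it is Lemma 3.5(3). There are only countably many triples $(E,a,b)$, and the proposition follows. □

Under (c), the Moreau envelope is not smooth enough. We show instead that, outside a null set of objectives, suitable slices of the program have $C^n$ value functions.

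**Proposition 3.7.** *If (c) holds, then $N_m$ is a null set.*

**Proof.** By Proposition 3.6 we may assume $n\ge3$ and $m\ge2$. It suffices to treat the points of one piece $D_i$. Let $W,g_1,\dots,g_l$ be as in (c).

*Step 1: a null set of objectives.* For a nonempty set $J\subset\{1,\dots,l\}$ and a rational $c$, let $X_{J,c}$ consist of all $(x,y',\lambda)\in\mathbb R^n\times\mathbb R^{m-1}\times\mathbb R^J$ such that

- $(x,y',c)\in W$ and $g_j(x,y',c)=0$ for $j\in J$;
- the vectors $\nabla_{y'}g_j(x,y',c)$, $j\in J$, are linearly independent.

If nonempty, $X_{J,c}$ is a $C^n$ manifold of dimension $n+m-1$. The mapping
$$\Psi:X_{J,c}\to\mathbb R^m,\qquad\Psi(x,y',\lambda):=\sum_{j\in J}\lambda_j\nabla_yg_j(x,y',c),$$
is of class $C^{n-1}$. Since $n\ge3$, we have
$$m-2+\frac{n+1}{n-1}\le m.$$
By Lemma 3.5(2), applied in countably many charts, the image of $\{\operatorname{rank}d\Psi\le m-2\}$ is null. Let $Z$ be the union of $\{0\}$ and all these images. Then $Z$ is null.

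*Step 2: multipliers along a segment.* Let $u=(u',\tau)\in U\setminus Z$ and $x_0\in D_i$. Suppose that $S(u,x_0)$ contains a relatively open segment $I$ with direction $v$, where $v_m=1$. Fix $y^0\in I$. By Slater's condition [17, §28] and Carathéodory's theorem,
$$u=\sum_{j\in J}\lambda_j\nabla_yg_j(x_0,y^0),$$
where $J\neq\emptyset$, the gradients in the sum are linearly independent, and $\lambda_j>0$ and $g_j(x_0,y^0)=0$ for $j\in J$.

Let $j\in J$. The convex function $g_j(x_0,\cdot)$ attains its maximum over $I$ at $y^0$, so it vanishes on $I$. The difference between $g_j$ and its tangent affine function at $(x_0,y^0)$ is then nonnegative on $W$ and zero on $\{x_0\}\times I$. Hence, along $\{x_0\}\times I$,
$$\nabla g_j\text{ is constant},\qquad\langle\nabla_yg_j,v\rangle=0,\qquad\nabla^2g_j\,(0,v)=0.\tag{3.1}$$
Deleting the last coordinate is injective on $v^\perp$. Thus the vectors $\nabla_{y'}g_j$, $j\in J$, are also independent.

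*Step 3: the slices are nondegenerate.* Let $(y'_c,c)\in I$ with $c$ rational. Then $(x_0,y'_c,\lambda)\in X_{J,c}$, and $\Psi$ maps this point to $u$. Put
$$H:=\sum_{j\in J}\lambda_j\nabla^2g_j(x_0,y'_c,c),$$
a positive semidefinite matrix of order $n+m$. For $w\in\mathbb R^m$, the derivative of $\Psi$ at this point satisfies
$$\langle d\Psi(\xi,\eta,\mu),w\rangle=\sum_{j\in J}\mu_j\langle\nabla_yg_j,w\rangle+\langle(\xi,\eta,0),H(0,w)\rangle.\tag{3.2}$$
By (3.1), $v$ is orthogonal to the range of $d\Psi$.

Let $H'$ be the $y'y'$-block of $H$, and let $B$ be the matrix with columns $\nabla_{y'}g_j$, $j\in J$. We claim that $H'$ is positive definite on $\ker B^T$. Otherwise there is $w'\ne0$ with $B^Tw'=0$ and $\langle w',H'w'\rangle=0$. For $w:=(w',0)$, semidefiniteness gives $H(0,w)=0$. By (3.2), $w$ is also orthogonal to the range of $d\Psi$. Since $v$ and $w$ are independent, $\operatorname{rank}d\Psi\le m-2$. This contradicts $u\notin Z$.

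By the claim and the injectivity of $B$, the matrix $\begin{pmatrix}H'&B\\B^T&0\end{pmatrix}$ is nonsingular. It is the Jacobian with respect to $(y',\lambda)$ of the system
$$\sum_{j\in J}\lambda_j\nabla_{y'}g_j(x,y',c)=u',\qquad g_j(x,y',c)=0\quad(j\in J).$$
For $x$ near $x_0$, the system therefore has a $C^{n-1}$ solution $(y'(x),\lambda(x))$ through $(y'_c,\lambda)$, with all $\lambda_j(x)>0$. By convexity, $y'(x)$ attains the supremum
$$\varphi_{J,c}(x):=\sup\{\langle u',y'\rangle:(x,y',c)\in W,\ g_j(x,y',c)\le0\text{ for }j\in J\}.$$
Differentiating $\langle u',y'(x)\rangle$ and using the system, we obtain
$$\nabla\varphi_{J,c}(x)=-\sum_{j\in J}\lambda_j(x)\nabla_xg_j(x,y'(x),c).\tag{3.3}$$
The right-hand side is of class $C^{n-1}$. So $\varphi_{J,c}$ is of class $C^n$ near $x_0$.

*Step 4: critical values.* Apply Step 3 to two distinct rationals $a,b$. By (3.1) and (3.3), $x_0$ is a critical point of $\varphi_{J,a}-\varphi_{J,b}$. The critical value is $\langle u',y'_a-y'_b\rangle=\tau(b-a)$.

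For fixed $u'$, the functions $\varphi_{J,c}$ form a countable family that does not depend on $\tau$. Apply Lemma 3.5(1) to each difference, on the largest open set where both terms are finite and of class $C^n$. It follows that the possible values of $\tau$ form a null set. Thus the measurable set $N_m$ is null, by Fubini's theorem and Step 1. □

**Proof of Theorem 3.4.** Statement (1) follows from Propositions 3.6 and 3.7 and from (2.1).

If $\bar y$ is a vertex of $F(\bar x)$, every $u$ in the interior of its normal cone exposes $\bar y$. These vectors form a nonempty open subset of $U$, which meets $U\setminus N$. This proves the first part of (2).

Next let $y$ be an exposed point of $F(x)$, say $S(u,x)=\{y\}$. By (1), there are $u_\nu\in V$ with $u_\nu\to u$. Lemma 2.2 gives $s_{u_\nu}(x)\to y$. Exposed points are dense in $\operatorname{ext}F(x)$ by Straszewicz's theorem [17, Theorem 18.6], and (2) follows.

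To prove (3), we let the functional depend on $x$. Under (b), the sets $U$ and $N$ and the mapping (2.1) are definable. By (2) and definable choice [7, Chapter 6], there is a definable mapping $t\mapsto u(t)\in U\setminus N$, $t>0$, such that
$$\|s_{u(t)}(\bar x)-\bar y\|<t.$$
Define
$$\delta(t):=\tfrac12\sup\{\delta\in(0,t]:\|s_{u(t)}(x)-\bar y\|\le2t\text{ whenever }x\in D,\ \|x-\bar x\|\le\delta\}.$$
This function is definable, and $0<\delta(t)\le t$ because $s_{u(t)}$ is continuous. By the monotonicity theorem [7, Chapter 3], there is $t_1>0$ such that, on $(0,t_1]$, both $u$ and $\delta$ are continuous and $\delta$ is strictly increasing. For $x\in D\setminus\{\bar x\}$ put
$$t(x):=\delta^{-1}\big(\min\{\|x-\bar x\|,\delta(t_1)\}\big),\qquad s(x):=s_{u(t(x))}(x),$$
and put $s(\bar x):=\bar y$.

Then $s$ is a definable extremal point selection. It is continuous off $\bar x$ by (2.1). For $x\ne\bar x$ near $\bar x$ we have $\|x-\bar x\|=\delta(t(x))$, so $\|s(x)-\bar y\|\le2t(x)$. Since $t(x)\to0$ as $x\to\bar x$, the selection is also continuous at $\bar x$. □

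## 4. Convex Multifunctions without Continuous Extremal Point Selections

In this section $n\ge3$, $0<\alpha<1$ and $Q:=[-1,1]^n$. Cubes are closed, nondegenerate and parallel to $Q$.

### 4.1. A Function of Whitney Type

Whitney [19] constructed a $C^{n-1}$ function that is not constant on a connected set of critical points. We need the squared length of the gradient to be as smooth as the function itself, so we include a version of his construction.

**Lemma 4.1.** *Every cube $Q'$ contains a compact connected set $\Gamma$ for which there is a function $\phi:\mathbb R^n\to[-1,1]$ with the following properties:*

1. *$\phi$ is constant outside a compact set;*
2. *$\phi$ and $\|\nabla\phi\|^2$ are of class $C^{n-1,\alpha}$;*
3. *$\nabla\phi=0$ on $\Gamma$, and $\phi(\Gamma)=[-1,1]$.*

**Proof.** After a homothety we may assume $Q'=Q$. We construct the function with $[0,1]$ in place of $[-1,1]$, and then replace $\phi$ by $2\phi-1$.

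Fix $\sigma$ with $n-1+\alpha<\sigma<n$. Put $M:=2^n$ and $r:=M^{-1/\sigma}<\frac12$. Let $T_1,\dots,T_M$ be the mappings $x\mapsto rx+c$ with $c\in\{\pm\frac12\}^n$. The cubes $Q_i:=T_i(Q)$ are disjoint and lie in $\operatorname{int}Q$.

Let $q:=(1,0,\dots,0)$ and $p:=-q$. Choose disjoint polygonal arcs $\gamma_0,\dots,\gamma_M$ in $Q$ that meet $\operatorname{bd}Q\cup Q_1\cup\dots\cup Q_M$ only at their endpoints. Here $\gamma_0$ joins $p$ to $T_1p$, the arc $\gamma_i$ joins $T_iq$ to $T_{i+1}p$ for $0<i<M$, and $\gamma_M$ joins $T_Mq$ to $q$.

Take a compactly supported $C^\infty$ function $\beta:\mathbb R^n\to[0,1]$ that equals $0$ near $p$ and $1$ near $q$. There is a $C^\infty$ function $\psi:\mathbb R^n\to[0,1]$ such that
$$\psi=\beta\ \text{ near }\mathbb R^n\setminus\operatorname{int}Q,\qquad\psi=\frac{i-1+\beta\circ T_i^{-1}}M\ \text{ near }Q_i,\qquad\psi=\frac iM\ \text{ near }\gamma_i.$$
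Indeed, these prescriptions agree near each point where two of the closed sets meet, so a partition of unity combines them. The functions $\chi:=\psi-\beta$ and $\tilde\chi:=\|\nabla\psi\|^2-\|\nabla\beta\|^2$ have compact support in $\operatorname{int}Q$.

For a word $w=i_1\cdots i_k$, put $T_w:=T_{i_1}\circ\dots\circ T_{i_k}$ and $Q_w:=T_w(Q)$. The empty word gives the identity. Define
$$\phi_0:=\beta,\qquad\phi_{k+1}:=\phi_k+M^{-k}\sum_{|w|=k}\chi\circ T_w^{-1}.\tag{4.1}$$
By induction, for $|w|=k$ there is a constant $t_w\in[0,1-M^{-k}]$ such that
$$\phi_k=t_w+M^{-k}\beta\circ T_w^{-1},\qquad\phi_{k+1}=t_w+M^{-k}\psi\circ T_w^{-1}\qquad\text{on }Q_w.\tag{4.2}$$
In particular $0\le\phi_k\le1$, and
$$\|\nabla\phi_{k+1}\|^2-\|\nabla\phi_k\|^2=(Mr)^{-2k}\sum_{|w|=k}\tilde\chi\circ T_w^{-1}.\tag{4.3}$$

The terms of each sum in (4.1) and (4.3) have disjoint supports. So the derivatives of order $j\le n$ of these sums are $O(r^{-kj})$, and their $C^{n-1,\alpha}$ norms are $O(r^{-k(n-1+\alpha)})$. Moreover,
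$$M^{-k}=r^{k\sigma},\qquad(Mr)^{-2k}=r^{k(2\sigma-2)}\le r^{k\sigma}.$$
Hence $\phi_k$ and $\|\nabla\phi_k\|^2$ converge in $C^{n-1,\alpha}$. The limit $\phi:=\lim\phi_k$ satisfies (1) and (2), with $\phi(p)=0$ and $\phi(q)=1$.

Put $\Gamma_0:=Q$ and $\Gamma_{k+1}:=\bigcup_i\gamma_i\cup\bigcup_iT_i(\Gamma_k)$. These sets are compact, connected and decreasing, and they contain $p$ and $q$. Their intersection $\Gamma$ is therefore compact and connected, and $\phi(\Gamma)=[0,1]$.

The set $\Gamma_k$ consists of the arcs $T_w(\gamma_i)$ with $|w|<k$ and the cubes $Q_w$ with $|w|=k$. On such an arc, $\nabla\phi_{|w|+1}=0$ by (4.2), and all later increments in (4.1) vanish near the arc. On such a cube, $\|\nabla\phi_k\|=O((Mr)^{-k})$, which tends to $0$. Thus $\nabla\phi=0$ on $\Gamma$. □

### 4.2. The Counterexamples

Over $\Gamma$, the values of our multifunction will be polygons whose vertices stay on fixed rays. Each vertex is flattened into an edge at some point of $\Gamma$.

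**Theorem 4.2.** *Let $n\ge3$, $m\ge2$ and $0<\alpha<1$, and let $Q'\subset Q$ be a cube. There is a multifunction $F:\mathbb R^n\to2^{\mathbb R^m}$ with domain $Q$ and compact convex graph that satisfies (c) with $C^{n-1,\alpha}$ in place of $C^n$, but has no continuous extremal point selection on $Q'$.*

**Proof.** Let $m=2$ first. Take $\phi$ and $\Gamma\subset Q'$ from Lemma 4.1, and put $\rho:=\|\nabla\phi\|^2$. For an even integer $L\ge8$ and $j\in\mathbb Z$, define
$$\theta_j(x):=\frac\pi L\big(2j+(-1)^j\phi(x)\big),$$
$$g_j(x,y):=\langle e(\theta_j(x)),y\rangle+\|x\|^2-(n+1)+\frac1L\rho(x)\|y\|^2.$$
These functions are of class $C^{n-1,\alpha}$, and $g_{j+L}=g_j$.

We claim that they are convex on $W:=\mathbb R^n\times\{y:\|y\|<2(n+1)\}$ when $L$ is large. The first and second derivatives of $\phi$ and $\rho$ are bounded. Furthermore,
$$\|\nabla\theta_j\|=\frac\pi L\sqrt\rho,\qquad\|\nabla\rho\|\le2\|\nabla^2\phi\|\sqrt\rho.$$
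So there is a constant $C$, independent of $L$, such that on $W$ the Hessian form of $g_j$ at $(\xi,\zeta)\in\mathbb R^n\times\mathbb R^2$ is at least
$$\Big(2-\frac CL\Big)\|\xi\|^2-\frac CL\sqrt\rho\,\|\xi\|\,\|\zeta\|+\frac2L\rho\,\|\zeta\|^2.$$
This is nonnegative if $L\ge\max\{C,C^2/8\}$. Fix such an $L$, and put
$$F(x):=\{y\in\mathbb R^2:g_j(x,y)\le0\text{ for }1\le j\le L\}\quad\text{for }x\in Q.$$

Every unit vector makes an angle of at most $2\pi/L\le\pi/4$ with some $e(\theta_j(x))$. Hence $\|y\|\le\frac32(n+1)$ for $y\in F(x)$. The graph of $F$ is therefore a compact convex subset of $W$. Slater's condition holds with $y=0$.

For $x\in\Gamma$ we have $\rho(x)=0$. Thus $F(x)$ is the polygon with outer normals $e(\theta_j(x))$ circumscribed about the circle of radius $n+1-\|x\|^2\ge1$ centered at $0$. The angles satisfy
$$\theta_{j+1}-\theta_j=\frac{2\pi}L\big(1-(-1)^j\phi\big)\in\Big[0,\frac\pi2\Big],\qquad\frac{\theta_j+\theta_{j+1}}2=\frac{(2j+1)\pi}L.$$
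Consequently, all extremal points of $F(x)$ lie on the $L$ fixed rays spanned by the vectors $e((2j+1)\pi/L)$. The $j$-th ray carries an extremal point if and only if $\phi(x)\ne(-1)^j$.

Suppose $s$ is a continuous extremal point selection on $\Gamma$. Then $s/\|s\|$ is continuous and takes finitely many values. Since $\Gamma$ is connected, $s$ stays on one ray, say the $j$-th. But $\phi$ takes the value $(-1)^j$ on $\Gamma$, which is a contradiction.

For $m>2$, use $F(x)\times[-1,1]^{m-2}$. This adds only affine inequalities, and the extremal points of a product are the pairs of extremal points. □

**Theorem 4.3.** *For $n\ge3$ and $m\ge2$ there is a multifunction $G:\mathbb R^n\to2^{\mathbb R^m}$ with domain $Q$ and compact convex graph that has no continuous extremal point selection on any nonempty open subset of $Q$.*

**Proof.** Enumerate the cubes in $Q$ with rational vertices. Let $F_k$ be the multifunction constructed in Theorem 4.2 for the $k$-th cube. The values of all the $F_k$ lie in one ball. Hence $G(x):=\sum_{k\ge1}2^{-k}F_k(x)$ has a compact convex graph, and so has the sum with any one term omitted.

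A nonempty open subset of $Q$ contains the $k$-th cube for some $k$. By Lemma 2.3, a continuous extremal point selection of $G$ on that open set would yield one of $F_k$ on the cube. This is impossible. □

**Remark 4.4.** Let $F$ be any polyhedral multifunction with domain $Q$ and bounded values, where $n\ge3$ and $m\ge2$. By Lemma 2.3, $F+\epsilon G$ has no continuous extremal point selection on any nonempty open set, for every $\epsilon>0$. Thus arbitrarily small convex perturbations destroy the conclusion of [9, Theorem 3.3], even locally. By Theorem 3.4, this cannot happen for $n\le2$.

## 5. Applications

### 5.1. Near-Best Approximation

In [9] the selection theorem is applied to metric projections onto polyhedral sets in polyhedral norms. If a positive tolerance is allowed, both polyhedrality assumptions can be replaced by definability.

**Corollary 5.1.** *Let $K\subset\mathbb R^m$ be a nonempty closed convex set and $\|\cdot\|_*$ a norm, both definable. Let $d(x)$ be the distance from $x$ to $K$ in this norm, and for $\epsilon>0$ put*
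$$\Pi^\epsilon(x):=\{y\in K:\|x-y\|_*\le d(x)+\epsilon\}.$$
*For every $\bar x\in\mathbb R^m$ and $\bar y\in\operatorname{ext}\Pi^\epsilon(\bar x)$, there is a continuous definable extremal point selection $s$ of $\Pi^\epsilon$ on $\mathbb R^m$ with $s(\bar x)=\bar y$.*

**Proof.** The set $O:=\{(x,t):t>d(x)\}$ is open and convex. On $O$, the multifunction $F(x,t):=\{y\in K:\|x-y\|_*\le t\}$ has nonempty compact values and a definable, convex, relatively closed graph. Apply Theorem 3.4(3) at $(\bar x,d(\bar x)+\epsilon)$, and compose the selection with $x\mapsto(x,d(x)+\epsilon)$. □

This covers, for example, semialgebraic sets $K$ with the $\ell_p$-norms for rational $p\ge1$, or with the spectral and nuclear norms of matrices.

### 5.2. Semidefinite Systems

Let $\mathcal A$ be a linear mapping from the symmetric $k\times k$ matrices onto $\mathbb R^n$, and put $F(b):=\{Y\succeq0:\mathcal AY=b\}$. Every extremal point of $F(b)$ has a rank $r$ with $r(r+1)/2\le n$ [14]. Such low-rank solutions can be chosen continuously in $b$.

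**Corollary 5.2.** *Let $D$ be the interior of $\{b:F(b)\ne\emptyset\}$, let $\bar b\in D$, and let $\bar Y\in\operatorname{ext}F(\bar b)$. There is a continuous semialgebraic mapping $Y$ on $D$ with $Y(\bar b)=\bar Y$ and $Y(b)\in\operatorname{ext}F(b)$ for all $b\in D$. In particular, the rank $r$ of each $Y(b)$ satisfies $r(r+1)/2\le n$.*

**Proof.** The graph of $F$ is closed, convex and semialgebraic, and the values contain no line. Apply Theorem 3.4(3) with $O=D$. □

## References

[1] C. A. Akemann, G. C. Shell, N. Weaver: Locally nonconical convexity, arXiv:math/0005194.

[2] F. Alizadeh, J.-P. A. Haeberly, M. L. Overton: Complementarity and nondegeneracy in semidefinite programming, Math. Programming 77 (1997) 111–128.

[3] S. M. Bates: Toward a precise smoothness hypothesis in Sard's theorem, Proc. Amer. Math. Soc. 117 (1993) 279–283.

[4] L. J. Billera, B. Sturmfels: Fiber polytopes, Ann. of Math. 135 (1992) 527–549.

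[5] J. Bolte, A. Daniilidis, A. S. Lewis: Generic optimality conditions for semialgebraic convex programs, Math. Oper. Res. 36 (2011) 55–70.

[6] L. Dalla: On a class of some special sets on the k-skeleton of a convex compact set, Israel J. Math. 68 (1989), doi:10.1007/BF02764990.

[7] L. van den Dries: Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[8] H. Federer: Geometric Measure Theory, Springer-Verlag, 1969.

[9] M. Finzel, W. Li: Piecewise affine selections for piecewise polyhedral multifunctions and metric projections, J. Convex Anal. 7 (2000) 73–94.

[10] D. Gale, V. Klee, R. T. Rockafellar: Convex functions on convex polytopes, Proc. Amer. Math. Soc. 19 (1968) 867–873.

[11] D. G. Larman, C. A. Rogers: Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body, Proc. London Math. Soc. (3) 23 (1971) 683–694.

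[12] J.-J. Moreau: Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.

[13] A. P. Morse: The behavior of a function on its critical set, Ann. of Math. 40 (1939) 62–70.

[14] G. Pataki: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Math. Oper. Res. 23 (1998) 339–358.

[15] D. Pavlica, L. Zajíček: On the directions of segments and r-dimensional balls on a convex surface, J. Convex Anal. 14 (2007) 149–167.

[16] J. Rataj, L. Zajíček: Critical values and level sets of distance functions in Riemannian, Alexandrov and Minkowski spaces, arXiv:0911.4020.

[17] R. T. Rockafellar: Convex Analysis, Princeton University Press, 1970.

[18] D. W. Walkup, R. J.-B. Wets: Lifting projections of convex polyhedra, Pacific J. Math. 28 (1969) 465–475.

[19] H. Whitney: A function not constant on a connected set of critical points, Duke Math. J. 1 (1935) 514–517.
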